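# Recovering Knots and Edges in Transformational Sparsity: Sharp Thresholds for Split LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Split LASSO replaces the constraint $\gamma=D\beta$ of the generalized LASSO by a quadratic penalty with a relaxation parameter $\nu$. A large $\nu$ is known to repair incoherence when the design has full column rank. We ask what the best $\nu$ achieves, especially with fewer samples than parameters. For an arbitrary $D$, we show that a Gaussian design acts like an orthogonal design with a smaller *effective relaxation*, which the sample size can cap. For trend filtering with differences of any order $k\ge2$, this gives the exact threshold for sign consistency, constant included. In the sequence model, the threshold is within a power of a logarithm of the limit for all estimators. It improves the exact recovery guarantees known to us by a polynomial factor. We also show that enlarging $\nu$ can destroy recovery without any noise. For total variation on square images, the critical sampling ratio is $0.5365\ldots$.

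## 1 Introduction

In many regression problems, the objects to be discovered are the places where a coefficient vector changes its behavior. Examples are the knots of a trend (Kim et al., 2009) and the edges of an image. Both are covered by the transformational sparsity model
$$y=X\beta^*+\varepsilon,\qquad \gamma^*=D\beta^*,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
with $X\in\mathbb R^{n\times p}$, $D\in\mathbb R^{m\times p}$ and sparse $\gamma^*$. Write $S_1$ for the support of $\gamma^*$ and $S_0$ for its complement. Cao, Sun and Yao (2021) build their Split Knockoff method on the Split LASSO,
$$\min_{\beta,\gamma}\ \frac1{2n}\|y-X\beta\|^2+\frac1{2\nu}\|D\beta-\gamma\|^2+\lambda\|\gamma\|_1,\qquad \nu,\lambda>0. \tag{1}$$

**Example.** Let $D$ take $k$-th differences, so that $m=p-k$. Then $\beta^*$ is a discrete spline of degree $k-1$, and $S_1$ is its set of knots. For $k=2$, the signs of $\gamma^*$ locate every change of slope and give its direction.

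Cao, Sun and Yao explain the power of their method by a trade-off: a larger $\nu$ improves the incoherence of (1), but loses weak signals. Their argument for the improvement inverts $X^TX$. Huang et al. (2020) show that the incoherence constant vanishes as $\nu\to\infty$ exactly when the rows of $D$ in $S_1$ annihilate $\ker X$. This fails almost surely for a Gaussian design with $n<p$.

Sharp thresholds are known for the LASSO (Wainwright, 2009). For the generalized LASSO there are deterministic conditions (Vaiter et al., 2013; Lee et al., 2015). For first differences with Gaussian designs there are bounds on estimation and localization error (Cai and Xu, 2015; Genzel et al., 2020; Wang et al., 2022). These results do not determine the outcome of the trade-off in $\nu$.

We determine it for trend filtering of every order $k\ge2$ and for total variation on lattices. To illustrate, take $k=2$, with $s$ knots at spacing at least $\Delta\asymp p/s$ and changes of slope at least $\kappa$.

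- From noiseless Gaussian measurements, the threshold for (1) is $n=\frac98\big(p^2s\log s/2\big)^{1/3}$. Just above it, a suitable $\nu$ succeeds and every much larger $\nu$ fails.
- From direct observations of $\beta^*$ with noise level $\sigma_0$, the threshold is $\kappa^2\Delta=24\,\sigma_0^2\log s\log\Delta$.

### 1.1 Organization of the paper

- Section 2 introduces the effective relaxation and a recovery criterion for general $D$.
- Section 3 states the threshold for trend filtering and outlines its proof.
- Section 4 treats images, where $m>p$.
- Section 5 discusses monotonicity in $\nu$, optimality, and the origins of the tools.
- Section 6 concludes. The proofs are in the appendix.

All quantities may vary with $p\to\infty$, except $k$ and the constants. The letters $c$ and $K$ denote positive constants that may change from line to line. The tuning parameters are deterministic.

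## 2 The Effective Relaxation of Split LASSO

We consider two designs.

- **(G)** $X$ has independent $\mathcal N(0,1)$ entries, independent of $\varepsilon$, and $\sigma\ge0$.
- **(O)** $X^TX=nI_p$ and $\sigma>0$. This is the sequence model with $\sigma_0^2=\sigma^2/n$.

Assume $S_1\ne\emptyset$. Let $\mathbf d_i\neq0$ be the rows of $D$, and let $D_0,D_1$ collect the rows in $S_0,S_1$. Put $z=\operatorname{sign}(\gamma^*_{S_1})$ and $\theta=\lambda\nu$.

### 2.1 Effective Relaxation

For $t>0$, define
$$C=t\,(tI+D_0^TD_0)^{-1},\qquad \mathrm{df}_1=\operatorname{tr}C,\qquad \mathrm{df}_2=\operatorname{tr}C^2 .$$
Under (O), the effective relaxation is $t=\nu$. Under (G), it solves
$$t=\nu\,\big(1-\mathrm{df}_1(t)/n\big). \tag{2}$$
There is exactly one solution when $\dim\ker D_0<n$, because $\mathrm{df}_1$ is nondecreasing. It satisfies $\mathrm{df}_1(t)<n$. When $n<p$, this caps $t$, however large $\nu$ is.

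### 2.2 Population Certificate and Margins

With this $t$, let
$$\bar u=\arg\min\{t\|u\|^2+\|D^Tu\|^2:\ u_{S_1}=z\},\qquad \bar\delta=-\frac\theta tD^T\bar u .$$
Define the effective noise level by
$$\tau^2=\frac{\sigma^2+\|\bar\delta\|^2}{n-\mathrm{df}_2}\ \text{ under (G)},\qquad \tau^2=\frac{\sigma^2}n\ \text{ under (O)}.$$
The margins are
$$h_i=\theta(1-|\bar u_i|)\quad(i\in S_0),\qquad h_i=|\gamma_i^*|-\frac\theta t\,z_i\big[(tI+DD^T)\bar u\big]_i\quad(i\in S_1).$$
Finally, put $w_i=C\mathbf d_i/\|C\mathbf d_i\|$ and $r_i=h_i/(\tau\|C\mathbf d_i\|)$. Let $\mathcal E$ be the event that (1) has a minimizer with $\operatorname{sign}\hat\gamma=\operatorname{sign}\gamma^*$.

**Theorem 1 (Sign Recovery for General Transformations).** *Assume (O), or assume (G) with $m+p\le n^K$, $\dim\ker D_0<n$ and $\limsup\mathrm{df}_2/n<1$. Fix $\epsilon\in(0,1)$.*

*(a) If all $r_i>0$ and $\sum_ie^{-(1-\epsilon)r_i^2/2}\to0$, then with probability tending to one, $\mathcal E$ holds and the minimizer is unique.*

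*(b) Let $\mathcal J$ be an index set with $|\mathcal J|\to\infty$ and $\max_{i\ne j\in\mathcal J}|\langle w_i,w_j\rangle|\to0$. If $r_i\le(1-\epsilon)\sqrt{2\log|\mathcal J|}$ on $\mathcal J$, then $\mathbb P(\mathcal E)\to0$.*

*(c) If some $r_i\le0$, then $\limsup\mathbb P(\mathcal E)\le1/2$.*

On $\mathcal E$, the error $\hat\beta-\beta^*$ must equal
$$\hat\delta=\big(\nu X^TX/n+D_0^TD_0\big)^{-1}\big(\nu X^T\varepsilon/n-\theta D_1^Tz\big).$$
Define $\xi$ by $\hat\delta=\bar\delta+C\xi$. The key step is that $\xi$ behaves like white noise of level $\tau$. No comparability of $n$ and $p$ is needed.

**Lemma 1 (Gaussian Surrogate).** *Under the assumptions of Theorem 1, there are a $\sigma$-field $\mathcal F$ and variables $Z_1,\dots,Z_m$, centered and jointly Gaussian given $\mathcal F$, such that*
$$\max_{i,j}\big|\operatorname{Cov}(Z_i,Z_j\mid\mathcal F)-\langle w_i,w_j\rangle\big|=o_P(1),\qquad \max_i|w_i^T\xi/\tau-Z_i|=O_P(1).$$
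*Moreover, $\mathbb P(w^T\xi>0)\to1/2$ for every deterministic sequence of unit vectors $w$.*

## 3 Knot Recovery of Split LASSO

Let $D$ take $k$-th differences, with $k\ge2$. Call $S_1$ $\Delta$-separated if the points of $S_1\cup\{0,m+1\}$ are at mutual distance at least the integer $\Delta$. Let $\mathcal B$ consist of the signals with $1\le|S_1|\le s$, a $\Delta$-separated support, and $\min_{i\in S_1}|\gamma_i^*|\ge\kappa$. Assume
$$s\to\infty,\qquad \Delta/\log p\to\infty,\qquad \limsup s\Delta/p<1. \tag{3}$$
Set
$$\alpha_1=\sin\frac\pi{2k},\qquad \alpha_3=\sin\frac{3\pi}{2k},\qquad J=\frac1{2k\alpha_1},\qquad \omega_\Delta=\frac{\log\Delta}{\alpha_1\Delta}.$$
Under (G), define
$$N(\omega)=\max\Big\{Jp\omega,\ \ \frac{2k-1}{2k}Jp\omega+24\alpha_3\log s\,\Big(\frac{Js}{2k\omega^2}+\frac{\sigma^2\omega^{2k-3}}{\kappa^2}\Big)\Big\}.$$
Under (O), delete every term containing $J$. In both cases, put
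$$n^*=\min_{\omega\ge\omega_\Delta}N(\omega).$$

**Theorem 2 (Sharp Threshold for Trend Filtering).** *Assume (3), and fix $\epsilon\in(0,1)$.*

*(a) If $n\ge(1+\epsilon)n^*$, then some $(\nu,\lambda)$ gives $\inf_{\beta^*\in\mathcal B}\mathbb P(\mathcal E)\to1$. The minimizer is unique with probability tending to one.*

*(b) Suppose $n\le(1-\epsilon)n^*$. Under (G), suppose also that $n\ge\sqrt{ps}$ and $\liminf|n/p-1|>0$. Then every $(\nu,\lambda)$ gives $\limsup\,\inf_{\beta^*\in\mathcal B}\mathbb P(\mathcal E)\le1/2$.*

Under (O), the threshold is $n^*=24\alpha_3\sigma^2\kappa^{-2}\omega_\Delta^{2k-3}\log s$. Under (G), let
$$\omega_0=\Big(\frac{48\alpha_3\,s\log s}{(2k-1)p}\Big)^{1/3}.$$
If $\sigma=0$ and $\omega_0\ge\omega_\Delta$, the minimum is attained at $\omega_0$, and
$$(n^*)^3=\frac{27(2k-1)^2}{32k^3}\cdot24\alpha_3J^3\,p^2s\log s. \tag{4}$$
The exponent $2/3$ of $p$ is thus the same for all $k\ge2$. Under (G), the value in (4) is always a lower bound on $n^*$, so $n^*\gg\sqrt{ps}$.

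The variable $\omega=t^{1/(2k)}$ is an inverse bandwidth. It depends only slightly on the support. To state this, let
$$\phi(x)=(2-2\cos x)^k,\qquad \psi_l(t)=\frac1\pi\int_0^\pi\Big(\frac t{t+\phi(x)}\Big)^ldx\quad(l=1,2).$$
Let $\bar t=\bar\omega^{2k}$ solve $\bar t=\nu(1-p\psi_1(\bar t)/n)$ under (G), and let $\bar t=\nu$ under (O).

**Lemma 2 (Bandwidth).** *We have $|\mathrm{df}_l-p\psi_l(t)|\le|S_1|+k+2$. As $t\to0$,*
$$\psi_1\sim J\omega,\qquad \psi_2\sim\frac{2k-1}{2k}J\omega.$$
*If $|S_1|=o(n)$, then $t/\bar t=1+O(|S_1|/n)$ when $\bar t\le1$, and eventually $t\ge1/2$ when $\bar t>1$.*

### 3.1 Case I: Separated Knots

If the bandwidth is short compared with the spacing, $\bar u$ is a sum of nearly disjoint smooth peaks. Each peak is flat at its top, so the nulls most at risk are the immediate neighbors of the knots.

**Lemma 3 (Margins for Separated Knots).** *Suppose that $\omega\to0$ and that $S_1$ is $\Delta'$-separated, with $\liminf\alpha_1\omega\Delta'/\log(1/\omega)>1$. Put*
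$$b=\frac{\theta}{J\omega},\qquad R^2=\frac{b^2\omega^{3-2k}}{12\alpha_3\tau^2}.$$
*The following hold uniformly over supports, signs and indices.*

1. *$\|\bar\delta\|^2\sim b^2|S_1|J\omega^{1-2k}/(2k)$.*
2. *For $i\in S_1$, $h_i=|\gamma_i^*|-(1+o(1))b$ and $\tau\|C\mathbf d_i\|\le Kb\omega/R$.*
3. *For $j\in S_0$ at distance $d$ from $S_1$, $r_j\ge cR\min(d,1/\omega)$. For bounded $d$, $r_j\sim dR$.*
4. *As $i$ runs over every third knot, the vectors $w_{i+1}$ have pairwise inner products $o(1)$.*

Thus $b$ is the shrinkage of each nonzero $\gamma_i^*$. To first order, recovery needs $b<\kappa$ and $R^2>2\log s$. Together with $\mathrm{df}_1<n$, these conditions give $n>N(\omega)$.

### 3.2 Case II: Interacting Knots

If the bandwidth is longer, a neighboring knot or an end of the interval tilts the flat top. The certificate then exceeds one.

**Lemma 4 (Overshoot).** *Assume (3), and under (G) assume $n\ge\sqrt{ps}$. If $\bar\omega\le(1-a)\omega_\Delta$ for a fixed $a>0$, then for all large $p$ some signal in $\mathcal B$ has $\|\bar u\|_\infty>1$.*

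This is the source of the constraint $\omega\ge\omega_\Delta$ in $n^*$.

## 4 A Generalization to Images

Let $D$ be the graph difference operator of the cubic grid with $p$ vertices in a fixed dimension $q\ge2$. Let $\mathcal B'$ consist of all signals with $1\le|S_1|\le s$ and $\min_{i\in S_1}|\gamma_i^*|\ge\kappa$. No separation is imposed. For independent $U_j$ uniform on $[0,\pi]$, put
$$F_l(t)=\mathbb E\Big(\frac t{t+\sum_{j=1}^q(2-2\cos U_j)}\Big)^l,\qquad x_q=F_1(4q-4)<1 .$$

**Theorem 3 (Sharp Threshold for Total Variation).** *Assume (G), $s\ge8q^2$, $(s+\sigma^2/\kappa^2)\log p=o(p)$, and $n/p\to x\in(0,\infty)$.*

*(a) If $x>x_q$, some $(\nu,\lambda)$ gives $\inf_{\mathcal B'}\mathbb P(\mathcal E)\to1$.*

*(b) If $x<x_q$, every $(\nu,\lambda)$ gives $\limsup\,\inf_{\mathcal B'}\mathbb P(\mathcal E)\le1/2$.*

For planar images, expanding in powers of $\cos U_1+\cos U_2$ gives
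$$x_2=\frac12\sum_{j\ge0}\binom{2j}j^2 64^{-j}=0.5365\ldots$$

## 5 Discussion

### 5.1 Failure of Monotonicity in the Relaxation

When $\sigma=0$, the conditions for recovery on $S_0$ involve neither $\lambda$ nor the magnitudes of $\gamma^*$. They form the signed version of the $\nu$-incoherence condition of Cao, Sun and Yao. This condition can be lost by enlarging $\nu$.

**Proposition 1 (Too Much Relaxation).** *Assume (G), (3), $\sigma=0$ and $\omega_0/\omega_\Delta\to\infty$. Let $\beta^*\in\mathcal B$ have exactly $s$ knots, and let $n/n^*\to x$ with*
$$1<x^3<\frac{32k^3}{27(2k-1)^2}.$$
*Then $\mathbb P(\mathcal E)\to1$ for some $\nu\asymp\omega_0^{2k}$ and some $\lambda$. Whenever $\nu/\omega_0^{2k}\to\infty$, we have $\mathbb P(\mathcal E)\to0$ for every $\lambda$.*

The interval for $x$ is nonempty for every $k\ge2$. The cause of the failure is that relaxation uses up degrees of freedom, through the denominator $n-\mathrm{df}_2$ in $\tau^2$.

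### 5.2 Comparison with Other Estimators

**Proposition 2 (Lower Bound for All Estimators).** *Assume (3) and $\sigma>0$. Under either design, an estimator that is sign consistent uniformly over $\mathcal B$ requires*
$$n\ge\big(\tfrac12-o(1)\big)\,\sigma^2\kappa^{-2}\Delta^{3-2k}\log s .$$

In the sequence model, Split LASSO is therefore optimal up to a factor of order $(\log\Delta)^{2k-3}$.

The localization guarantees known to us bound the error in a knot by at best a multiple of $(\sigma_0^2\log p/\kappa^2)^{1/(2k-1)}$. See Baranowski et al. (2019) and Fearnhead et al. (2019) for $k=2$, and Yu et al. (2022) for general piecewise polynomials. These bounds certify exact recovery only if $\kappa^2\gtrsim\sigma_0^2\log p$.

Theorem 2 lowers this requirement by a factor of order at least $(\Delta/\log\Delta)^{2k-3}$, using one convex program. The gain uses the spline structure, which the larger class of Yu et al. lacks. For a fixed number of knots, the benefit of continuity constraints is classical (Feder, 1975).

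### 5.3 Origins of the Tools

The primal-dual argument follows Wainwright (2009), and Cao, Sun and Yao applied it to (1). Equation (2) is the familiar fixed point of ridge regression; see Cheng and Montanari (2024). The vector $\xi$ is a debiased error with the degrees-of-freedom adjustment studied by Bellec and Zhang (2023). The block inverse in the proof of Lemma 1 is standard in local laws (Knowles and Yin, 2017).

The kernel in the proof of Lemma 3 is a discrete version of the spline kernel of Silverman (1984). Candès and Fernandez-Granda (2014) build certificates by kernel interpolation. Duval and Peyré (2017) study the overshoot of such certificates on fine grids.

## 6 Conclusion

Under a Gaussian design, the relaxation in Split LASSO acts through the fixed point (2). This reduces sign recovery to a deterministic calculation, which we have carried out for higher-order trend filtering and for lattices.

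Three limitations remain. The successful tuning uses the parameters of the signal class, and the converses do not cover tuning on the same data. The converse in Theorem 2 excludes $n<\sqrt{ps}$ and $n\sim p$ under (G). Finally, (4) and $x_q$ are thresholds for the program (1), and other decoders can use fewer noiseless measurements.

## A Proofs

### A.1 Proof of Theorem 1

The KKT conditions of (1) are
$$\nu X^T(y-X\beta)/n=D^T(D\beta-\gamma),\qquad D\beta-\gamma\in\theta\,\partial\|\gamma\|_1 .$$
The matrix inverted in $\hat\delta$ is almost surely positive definite. Hence $\mathcal E$ holds exactly when
$$|\mathbf d_i^T\hat\delta|\le\theta\quad(i\in S_0),\qquad z_i(\gamma_i^*+\mathbf d_i^T\hat\delta)>\theta\quad(i\in S_1). \tag{5}$$
By strict convexity, all minimizers share $X\beta$ and $D\beta-\gamma$. If (5) is strict, they all have $\gamma_{S_0}=0$ and $\beta=\beta^*+\hat\delta$, so the minimizer is unique.

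The first-order condition for $\bar u$ is $[(tI+DD^T)\bar u]_{S_0}=0$. It gives
$$D_0\bar\delta=\theta\bar u_{S_0},\qquad \bar\delta=-(\theta/t)\,CD_1^Tz. \tag{6}$$
Therefore (5) holds strictly if $|w_i^T\xi|<\tau r_i$ for all $i$. It fails if $\varsigma_iw_i^T\xi>\tau r_i$ for some $i$. Here $\varsigma_i=-z_i$ on $S_1$, and $\varsigma_i\in\{\pm1\}$ satisfies $\varsigma_i\bar u_i=|\bar u_i|$ on $S_0$.

In (a), $\min_ir_i\to\infty$. This absorbs the $O_P(1)$ error in Lemma 1, and a union bound given $\mathcal F$ finishes the proof. In (b), Slepian's comparison with an equicorrelated vector gives
$$\max_{i\in\mathcal J}\varsigma_iZ_i\ge(1-o_P(1))\sqrt{2\log|\mathcal J|}.$$
Part (c) follows from the last assertion of Lemma 1. ∎

### A.2 Proof of Theorem 2

We pass to subsequences freely. Let $a>0$ be a small constant, depending on $\epsilon$, $k$ and $\limsup s\Delta/p$.

First we check the assumptions of Theorem 1 under (G). In both parts $n\ge\sqrt{ps}$, so $p\le n^2$ and $s=o(n)$. If $t$ stays bounded, then $\psi_2\le(1-c)\psi_1$, and Lemma 2 gives $\mathrm{df}_2\le(1-c+o(1))n$. The case $t\to\infty$ arises only in (b). There $n>\mathrm{df}_1\sim p$, so the assumption on $n/p$ gives $\limsup\mathrm{df}_2/n<1$.

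Whenever Lemma 3 applies, its first part and Lemma 2 give
$$R^2\sim\frac{n-\frac{2k-1}{2k}Jp\omega}{12\alpha_3\Big(\dfrac{J|S_1|}{2k\omega^2}+\dfrac{\sigma^2\omega^{2k-3}}{b^2}\Big)}. \tag{7}$$
Under (O), the terms containing $J$ are again deleted.

**Part (a).** Let $\omega_*$ minimize $N$ on $[\omega_\Delta,\infty)$. Since $N$ increases beyond $\omega_0$, we have $\omega_*\le\max(\omega_\Delta,\omega_0)\to0$.

Choose $\nu$ so that $\bar\omega=(1+a)\omega_*$. Under (G), this is possible because $p\psi_1(\bar t)\le(1+a+o(1))n^*<n$. Choose $\theta=(1-a)\kappa J\bar\omega$. For every signal in $\mathcal B$, we then have $\omega\sim\bar\omega$ and $b\sim(1-a)\kappa$. Lemma 3 applies with $\Delta'=\Delta$, and (7) gives $R^2\ge(2+c)\log s$.

Split the sum in Theorem 1(a), taken with a sufficiently small $\epsilon$, into three parts. Let $d_0$ be a large constant.

- Nulls within distance $d_0$ of $S_1$ contribute at most $2sd_0\,s^{-1-c}\to0$.
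- Nulls at distances in $(d_0,1/\omega]$ contribute at most $2s\sum_{d>d_0}s^{-cd^2}\to0$.
- All other indices, including the knots, have $r_i\ge cR/\omega$. They contribute at most $p\,s^{-c/\omega^2}$.

If $\omega\le K\omega_\Delta$, then eventually $\omega^{-2}\ge\Delta\ge\log p$. If $\omega\le K\omega_0$, then $p\le Ks\log s/\omega^3$. In either case the last contribution tends to zero.

**Part (b).** There are three ranges of $\bar\omega$.

*1) $\bar\omega\le(1-a)\omega_\Delta$.* Apply Lemma 4 and Theorem 1(c).

In the other two ranges, take $s$ knots of magnitude $\kappa$ at equal spacing $\Delta'=\lfloor(m+1)/(s+1)\rfloor\ge(1+c)\Delta$. All sign patterns are available, because $D$ is onto.

*2) $(1-a)\omega_\Delta\le\bar\omega\to0$.* Lemma 3 applies for small $a$. If $b\ge(1+a)\kappa$, the margins on $S_1$ are negative, and Theorem 1(c) applies.

Suppose that $b<(1+a)\kappa$. Since $N(\omega)\ge(1-2a)^{2k}n^*$, we have $n\le(1-\epsilon/2)N(\omega)$. Under (G), $\mathrm{df}_1<n$ gives $Jp\omega\le(1+o(1))n$. Hence the maximum defining $N(\omega)$ is attained by its second entry. For small $a$, (7) now gives $R^2\le(2-c)\log s$. Apply Theorem 1(b) to the right neighbors of every third knot.

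*3) $\bar\omega\ge c$.* Then $t\ge c$. We claim that
$$n=o(\sigma^2\kappa^{-2}\log s).$$
Under (O), this is immediate. Under (G), $n>\mathrm{df}_1\ge cp$, whereas evaluating $N$ at $\max(\omega_\Delta,\omega_0)$ gives $n^*=o(p+\sigma^2\kappa^{-2}\log s)$. The claim follows; for $\sigma=0$, this range cannot occur.

Choose the signs to maximize $z^TD_1CD_1^Tz$. Comparing with single sign flips shows that $z_i(D_1CD_1^Tz)_i\ge0$. By (6), $h_i\le\kappa$ on $S_1$. Since $\|D\|^2\le4^k$, we have $C\succeq cI$. Thus $r_i\le K\kappa\sqrt n/\sigma=o(\sqrt{\log s})$ on $S_1$.

To any fixed accuracy in operator norm, $C^2$ is a polynomial of bounded degree in the banded matrix $D_0^TD_0/t$. Since $\Delta\to\infty$, the vectors $w_i$, $i\in S_1$, have pairwise inner products $o(1)$. Apply Theorem 1(b). ∎

### A.3 Proof of Theorem 3

The spectral distribution of $D^TD$ converges in Kolmogorov distance to the law of $\sum_j(2-2\cos U_j)$. Deleting $s=o(p)$ rows does not change the limit. Hence $\mathrm{df}_l/p-F_l(t)\to0$, uniformly in $t$ and in the support.

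**(a)** Fix $t_0>4q-4$ with $F_1(t_0)<x$, and take
$$\nu=\frac{t_0}{1-F_1(t_0)/x},\qquad \theta=\frac{\kappa t_0}{2(t_0+4q)}.$$
Then $t\to t_0$ and $\mathrm{df}_2/n\to F_2(t_0)/x<1$.

Each row of $DD^T$ has diagonal entry 2 and at most $4q-2$ other nonzero entries, all equal to $\pm1$. Thus $(t+2)|\bar u_i|\le(4q-2)\|\bar u\|_\infty$ on $S_0$. It follows that $\|\bar u\|_\infty=1$ and that $|\bar u_i|\le1-c$ on $S_0$.

All margins are therefore at least $c\kappa$. Also $\|C\mathbf d_i\|^2\le2$, and $\|\bar\delta\|^2\le K\kappa^2s$ by (6). Hence $r_i^2\ge cn/(s+\sigma^2/\kappa^2)\gg\log p$, and Theorem 1(a) applies.

**(b)** Take an edge $i$ near the center of the grid. Let $\beta^*$ equal $-\kappa$ on the other $2q-1$ neighbors of one endpoint, and $+\kappa$ on those of the other endpoint. Let it vanish elsewhere. This signal belongs to $\mathcal B'$, and
$$|\bar u_i|=\frac{4q-2}{t+2}.$$
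Let $t_x<4q-4$ solve $F_1(t_x)=x$. From $\mathrm{df}_1<n$ we get $t\le t_x+o(1)$. Thus $|\bar u_i|>1$ eventually, and $\limsup\mathrm{df}_2/n\le F_2(t_x)/x<1$. Apply Theorem 1(c). ∎

### A.4 Proof of Propositions 1 and 2

**Proposition 1.** The first assertion uses the tuning in the proof of Theorem 2(a), with $\omega_*=\omega_0$.

For the second, $\mathrm{df}_1<n$ gives $\omega=O(\omega_0)$, so $t/\nu\to0$. By (2), $Jp\omega\sim n$. Lemma 3 applies, and (7) and (4) give
$$R^2\sim\frac{n^3}{12\alpha_3J^3p^2s}\sim2\log s\cdot\frac{27(2k-1)^2}{32k^3}\,x^3 .$$
Apply Theorem 1(b) to the right neighbors of every third knot. ∎

**Proposition 2.** Let $f$ be $\kappa$ times the $k$-fold convolution of the indicator of $\{0,\dots,\Delta-1\}$. It has $k+1$ knots at spacing $\Delta$, each of magnitude at least $\kappa$. Its first difference is $\kappa$ times the difference of two shifts of the $(k-1)$-fold convolution. By Young's inequality,
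$$\|f-f(\cdot-1)\|^2\le4\kappa^2\Delta^{2k-3}.$$

Place $M=\lfloor s/(k+1)\rfloor$ copies of $f$, leaving gaps of at least $\Delta+1$ between their knot sets and to the ends. By (3), they fit. Shifting one copy by one step produces $M$ signals in $\mathcal B$ with distinct supports.

Each has Kullback–Leibler divergence at most $2n\kappa^2\Delta^{2k-3}/\sigma^2$ from the unshifted model. Fano's inequality bounds the average success probability by
$$\frac{2n\kappa^2\Delta^{2k-3}/\sigma^2+\log2}{\log M}.\qquad∎$$

### A.5 Proof of Supporting Lemmas

#### A.5.1 Proof of Lemma 1

Under (O), $\xi=X^T\varepsilon/n\sim\mathcal N(0,\tau^2I)$, and there is nothing to prove.

Under (G), rotate coordinates so that $C=\operatorname{diag}(c_j)$ with $c_1\ge c_2\ge\cdots$. Put $\Lambda=C^{-1}-I=\operatorname{diag}(\Lambda_j)$ and $\mu=n-\mathrm{df}_1=nt/\nu$. Define
$$M=(X^TX/\mu+\Lambda)^{-1},\qquad A=MX^T/\mu,\qquad Q=(I-XA)/\mu,$$
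$$V=I-X^TX/\mu,\qquad B=(I+VM)X^T/\mu,\qquad T=V+VMV.$$
Since $V=C^{-1}-M^{-1}$, we have $A=CB$, $M=C+CTC$ and $VM=TC$. By (6),
$$\xi=B\varepsilon+T\bar\delta .$$
For $f\in\mathbb R^n$, we also have
$$f^TQf=\min_x\{\|f-Xx\|^2/\mu+x^T\Lambda x\},\quad\text{attained at }x=Af. \tag{8}$$
Let $Q^{(j)}$ be the matrix $Q$ formed without the column $x_j$ of $X$. Put $\epsilon_n=\log n/\sqrt n$. Call an event *overwhelming* if its complement has probability smaller than every power of $1/n$.

**Step 1: norm bounds.** We use the following consequence of Gordon (1985) and Gaussian concentration. Let $G$ be a standard Gaussian matrix with $n'$ columns, and let $W$ be deterministic. With probability at least $1-2e^{-v^2/2}$, every unit vector $f$ satisfies
$$\big|\,\|WGf\|-\|W\|_F\big|\le\|W\|(\sqrt{n'}+v+1). \tag{9}$$

Fix $a>0$ with $\mathrm{df}_2\le(1-3a)^2n$. By (8), $Q\preceq(\mu I+XCX^T)^{-1}$. If $\mu\ge an$, then $\|Q\|\le K/n$.

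If $\mu<an$, let $j_0=\lfloor(1+a)n\rfloor$. Cauchy–Schwarz gives $\sum_{j\le j_0}c_j\le(1-2a)n$, so $\sum_{j>j_0}c_j\ge an$. When $c_{j_0}\ge a/4$, apply (9) to the first $j_0$ rows of $X^T$. Otherwise apply it to the remaining rows, with weights $\sqrt{c_j}$. Either way, $XCX^T\succeq cnI$ on an overwhelming event. Deleting one column does not affect this argument. Hence $\|Q\|$ and all $\|Q^{(j)}\|$ are at most $K/n$.

The set $H=\{j:c_j>1-a\}$ has at most $(1-c)n$ elements, and $\Lambda_j^{-1}\le c_j/a$ off $H$. By (9), on an overwhelming event,
$$X_H^TX_H\succeq cnI,\qquad \|X_{H^c}\Lambda_{H^c}^{-1/2}\|\le K\sqrt n.$$
Consequently $\|x\|^2\le K(\|Xx\|^2/n+x^T\Lambda x)$ for all $x$. Since $\mu\le n$, this gives $\|M\|\le K$. Taking $x=Af$, and using (8) and $\|XA\|\le1$, gives $\|A\|\le K/\sqrt n$.

**Step 2: concentration.** By Step 1, the matrix
$$\mathcal G=\begin{pmatrix}M&\sqrt nA\\ \sqrt nA^T&-nQ\end{pmatrix}=\begin{pmatrix}\Lambda&X^T/\sqrt n\\ X/\sqrt n&-(\mu/n)I\end{pmatrix}^{-1}$$
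has norm at most $K$ on an overwhelming event. For two designs with this bound, the resolvent identity gives $\|\mathcal G-\mathcal G'\|_F\le K\|X-X'\|_F/\sqrt n$.

For deterministic $w,w'$ of norm at most one, put $\hat w=(w,-Xw/\sqrt n)$. Expanding the definitions gives
$$w^TTw'=\langle w,w'\rangle+\hat w^T\mathcal G\hat w',$$
and $\sqrt nB^Tw$ is the lower block of $\mathcal G\hat w$. Restrict further to the overwhelming event $\|Xw\|,\|Xw'\|\le2\sqrt n$. There $w^TTw'$ and $nw^TBB^Tw'$ are bounded and $K/\sqrt n$-Lipschitz in $X$. Likewise $q=\operatorname{tr}Q$ is bounded and $K/n$-Lipschitz.

Apply Gaussian concentration to bounded Lipschitz extensions of these functions. On an overwhelming event, the first two lie within $O(\epsilon_n)$ of their means, and $q$ lies within $O(\epsilon_n^2)$ of its mean. The means may be truncated to any overwhelming subset of $\{\|\mathcal G\|\le K\}$.

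**Step 3: means.** Put $q_j=x_j^TQ^{(j)}x_j$. Schur complements give
$$M_{jj}=\frac1{\Lambda_j+q_j},\qquad A^Te_j=\frac{Q^{(j)}x_j}{\Lambda_j+q_j}.$$
The matrix $Q^{(j)}-Q$ has rank at most one. By the Hanson–Wright inequality, on an overwhelming event $\Omega$ the bounds on $\|\mathcal G\|$ and $\|Q^{(j)}\|$ hold and, for all $j$,
$$q_j=q+O(\epsilon_n),\qquad n\|Q^{(j)}x_j\|^2=n\operatorname{tr}Q^2+O(\epsilon_n).$$
Define $\Omega$ by these conditions. It is then invariant under sign changes of the columns of $X$.

Subtract $n-\mu=\sum_j(\Lambda_j+1)^{-1}$ from $n-\mu q=\operatorname{tr}AX=\sum_jq_j/(\Lambda_j+q_j)$. This yields
$$\mu(q-1)+\sum_j\frac{\Lambda_j}{(\Lambda_j+1)(\Lambda_j+q_j)}\,(q_j-1)=0 .$$
So 1 is a weighted average of $q$ and the $q_j$. On $\Omega$, all of them are therefore $1+O(\epsilon_n)$, and
$$\mu(q-1)+\sum_jc_j(1-c_j)(q_j-1)=O(n\epsilon_n^2).$$
The weights here sum to $n-\mathrm{df}_2\ge cn$. Independence of $x_j$ and $Q^{(j)}$ gives $\mathbb E[(q_j-q)1_\Omega]=O(1/n)$. Taking expectations and using Step 2, we obtain $q=1+O_P(\epsilon_n^2)$.

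Next, (8) gives $Q=\mu Q^2+A^T\Lambda A$. Taking traces on $\Omega$ yields $q=(n-\mathrm{df}_2)\operatorname{tr}Q^2+O(\epsilon_n)$. In summary,
$$\operatorname{tr}Q=1+O_P(\epsilon_n^2),\qquad (n-\mathrm{df}_2)\operatorname{tr}Q^2=1+O_P(\epsilon_n). \tag{10}$$
On $\Omega$, the diagonal entries now satisfy
$$T_{jj}=\frac{(1+\Lambda_j)(1-q_j)}{\Lambda_j+q_j}=O(\epsilon_n),\qquad (n-\mathrm{df}_2)(BB^T)_{jj}=1+O(\epsilon_n).$$
By sign symmetry, $\mathbb E[T1_\Omega]$ and $\mathbb E[BB^T1_\Omega]$ are diagonal. Step 2 therefore gives
$$w^TTw'=O(\epsilon_n),\qquad (n-\mathrm{df}_2)\,w^TBB^Tw'=\langle w,w'\rangle+O(\epsilon_n). \tag{11}$$
These hold on an overwhelming event, simultaneously for polynomially many deterministic pairs of norm at most one.

**Step 4: decoupling.** By (6), $\bar\delta\ne0$, because $\langle D_1^Tz,\beta^*\rangle=\|\gamma^*\|_1>0$. Put
$$v=\bar\delta/\|\bar\delta\|,\qquad \Pi=I-vv^T,\qquad g=Xv,\qquad \mathcal F=\sigma(X\Pi).$$
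The matrix $M'=M-Mvv^TM/(v^TMv)$ is the pseudoinverse of $\Pi M^{-1}\Pi$. It is $\mathcal F$-measurable, and $M'v=0$.

Define $A',Q',B',T',\xi'$ by using $M'$ in place of $M$. Since $B'=A'+X^TQ'$, the matrices $Q'$ and $\Pi B'$ are $\mathcal F$-measurable, and $v^TB'=g^TQ'$. With $e=Cv/\sqrt{v^TCv}$, which has norm at most one,
$$T-T'=\frac{Tee^TT}{1+e^TTe},\qquad B-B'=\frac{Tee^TB}{1+e^TTe},\qquad Q'-Q=\frac{B^Tee^TB}{1+e^TTe}.$$
By (11), the estimates (10) hold for $Q'$, we have $\|Q'\|=O_P(1/n)$, and the second estimate in (11) holds for $B'$. Also $e^T\xi=O_P(\tau\log n)$, so
$$\max_i|w_i^T(\xi-\xi')|=O_P(\epsilon_n\tau\log n)=o_P(\tau).$$

Now $T'v=(I+VM')(v-X^Tg/\mu)=v-B'g$. Hence $\xi'=\bar\delta+B'\varepsilon'$, where
$$\varepsilon'=\varepsilon-\|\bar\delta\|g\sim\mathcal N\big(0,\tau^2(n-\mathrm{df}_2)I\big)$$
is independent of $\mathcal F$. It follows that
$$w^T\xi'=w^T\Pi B'\varepsilon'+\langle w,v\rangle Y,\qquad Y=\|\bar\delta\|+g^TQ'\varepsilon'. \tag{12}$$
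Given $\mathcal F$, the mean of $Y$ is $\|\bar\delta\|(1-\operatorname{tr}Q')=o_P(\tau)$. Its variance is $(\sigma^2+2\|\bar\delta\|^2)\operatorname{tr}Q'^2$, which lies between $(1-o_P(1))\tau^2$ and $(2+o_P(1))\tau^2$.

Take an independent $Z_0\sim\mathcal N(0,1)$ and set
$$Z_i=w_i^T\Pi B'\varepsilon'/\tau+\langle w_i,v\rangle Z_0.$$
The first two assertions of the lemma follow.

Finally, given $\mathcal F$, expression (12) divided by $\tau$ is a polynomial of degree at most two in standard Gaussian variables. Its mean is $o_P(1)$, and its variance lies in $[1-o_P(1),2+o_P(1)]$. Its quadratic part has operator norm $O_P(n^{-1/2})$. Diagonalizing that part and expanding the characteristic function shows asymptotic normality after standardization. Hence $\mathbb P(w^T\xi>0)\to1/2$. ∎

#### A.5.2 Proof of Lemma 2

The matrix $D_0^TD_0$ is a perturbation of rank at most $|S_1|+k$ of the circulant with eigenvalues $\phi(2\pi j/p)$. Interlacing and comparison of a Riemann sum with its integral give the first assertion.

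For the second, substitute $x=\omega y$ and apply dominated convergence, using, for $l=1,3$,
$$\frac1\pi\int_0^\infty\frac{y^{l-1}\,dy}{1+y^{2k}}=\frac1{2k\alpha_l},\qquad \frac1\pi\int_0^\infty\frac{y^{2k+l-1}\,dy}{(1+y^{2k})^2}=\frac l{4k^2\alpha_l}. \tag{13}$$

The third is trivial under (O). Under (G), let $F(u)=u/\nu+p\psi_1(u)/n$. Then $F(\bar t)=1$ and $F(t)=1+O(|S_1|/n)$. Since $u\psi_1'=\psi_1-\psi_2$, the increasing function $F$ satisfies $d\log F/d\log u\ge c$ on $(0,2]$. The assertion follows. ∎

#### A.5.3 Proof of Lemma 3

**The kernel.** Extend vectors in $\mathbb R^m$ by zero to $\mathbb Z$. Then $\|D^Tu\|=\|\nabla^ku\|$, where $\nabla$ is the forward difference. The inner product
$$\langle f,g\rangle_E=t\langle f,g\rangle+\langle\nabla^kf,\nabla^kg\rangle$$
on $\ell^2(\mathbb Z)$ has reproducing kernel $\Gamma(i-j)$. Partial fractions give
$$\Gamma(j)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos jx}{t+\phi(x)}\,dx=\frac1{kt}\sum_{l=1}^k\tanh(\zeta_l/2)\,e^{-\zeta_l|j|}, \tag{14}$$
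where $\zeta_l$ is the solution near zero of $2\sinh(\zeta_l/2)=\omega e^{\mathrm i\pi(2l-k-1)/(2k)}$.

The smallest real part among the $\zeta_l$ is $\alpha'\omega$, with $\alpha'=\alpha_1+O(\omega^2)$. It is attained only at $l=1$ and $l=k$. Put $\rho=\Gamma/\Gamma(0)$. For differences of order $l\le k$ that do not straddle the origin,
$$|\nabla^l\rho(j)|\le K\omega^le^{-\alpha'\omega|j|}. \tag{15}$$

The spectral measure of $\rho$ is a probability measure with second moment $O(\omega^2)$. Its density is at least $c/\omega$ on $[-\omega,\omega]$. With $e_d=\min(1,\omega d)$, it follows that
$$1-|\rho(d)|\ge c\,e_d^2,\qquad 1-\rho(d)\le Ke_d^2. \tag{16}$$
For fixed $d\ge1$, Parseval's identity and (13) give
$$\Gamma(0)\sim J\omega^{1-2k},\qquad \|\nabla^k\Gamma\|^2\sim\frac{\Gamma(0)}{2k},\qquad \Gamma(0)-\Gamma(d)\sim\frac{d^2\omega^{3-2k}}{4k\alpha_3}, \tag{17}$$
$$\big\|\nabla^k\big(\Gamma(\cdot-d)-\rho(d)\Gamma\big)\big\|^2\sim\frac{3d^2\omega^{3-2k}}{4k^2\alpha_3}. \tag{18}$$
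In particular, $\theta/t\sim b\,\Gamma(0)$.

**Localization.** Put $\eta=e^{-\alpha'\omega\Delta'}$, which is $o(\omega)$ by assumption. We use cutoffs that pass from 1 to 0 over a distance $1/\omega$, with $l$-th differences $O(\omega^l)$. Let $\chi_i$ equal 1 within distance $\Delta'-1/\omega$ of the knot $i$, and vanish from distance $\Delta'$ on. By (15) and the Leibniz rule, for bounded $|j-i|$,
$$\|(1-\chi_i)\rho(\cdot-j)\|_E\le K\eta\,\Gamma(0)^{-1/2}. \tag{19}$$

Let $u^\circ=\sum_{i\in S_1}a_i\rho(\cdot-i)$ interpolate $z$ on $S_1$. The interpolation matrix has off-diagonal absolute row sums $O(\eta)$, so $a_i=z_i+O(\eta)$.

The function $u^\circ$ is $E$-orthogonal to all functions vanishing on $S_1$. Hence $\bar u$ is the interpolant supported in $[1,m]$ that is closest to $u^\circ$. Comparing with $u^\circ$ cut off at the two ends gives
$$\|\bar u-u^\circ\|_E\le K\eta\,\Gamma(0)^{-1/2}. \tag{20}$$

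**Part 1.** The Gram matrix of the vectors $\nabla^k\rho(\cdot-i)$ has entries
$$\rho(i-i')/\Gamma(0)-t\langle\rho(\cdot-i),\rho(\cdot-i')\rangle.$$
By (15), its off-diagonal absolute row sums are $o(1/\Gamma(0))$. With (17) and (20), this gives $\|D^T\bar u\|^2\sim|S_1|/(2k\Gamma(0))$. Multiply by $(\theta/t)^2$.

**Part 2.** The function $f=\chi_i\rho(\cdot-i)$ is supported in $S_0\cup\{i\}$. It has $f(i)=1$ and $\|f\|_E^2\sim1/\Gamma(0)$. By (20),
$$[(tI+DD^T)\bar u]_i=\langle\bar u,f\rangle_E=(a_i+O(\eta))/\Gamma(0).$$
This gives $h_i$. Moreover,
$$\|C\mathbf d_i\|^2\le\mathbf d_i^TC\mathbf d_i=\min_u\{\|\mathbf d_i+D_0^Tu\|^2+t\|u\|^2\}\le\|f\|_E^2\le K\omega^{2k-1},$$
which is the stated bound.

**Parts 3 and 4.** Let $i$ be a knot nearest to $j$, and let $d=|j-i|$. Put $g_j^\circ=\Gamma(\cdot-j)-\rho(d)\Gamma(\cdot-i)$. This represents evaluation at $j$ on functions vanishing at $i$, and
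$$\|g_j^\circ\|_E^2=\Gamma(0)(1-\rho(d)^2)\le K\Gamma(0)e_d^2.$$
By (20),
$$|\bar u_j-u_j^\circ|\le K\eta\,e_d. \tag{21}$$
Write $u^\circ=a_i\rho(\cdot-i)+f$. Then $u_j^\circ-z_i\rho(d)=f(j)-f(i)\rho(d)$. By (15), this is $O(\eta e_d)$ if $\omega d\le1$, and $O(\sqrt\eta)$ otherwise. Since $\eta=o(\omega)$, all these errors are $o(e_d^2)$. By (16),
$$1-|\bar u_j|\sim1-|\rho(d)|.$$

Let $g_j$ be the column of $(tI+D_0D_0^T)^{-1}$ indexed by $j$, extended by zero. It is the $E$-projection of $g_j^\circ$ onto the functions supported in $S_0$, and $C\mathbf d_j=tD^Tg_j$. Therefore
$$r_j\sim\frac{b\,\Gamma(0)(1-|\rho(d)|)}{\tau\|\nabla^kg_j\|}.$$
The bound $\|\nabla^kg_j\|\le\|g_j^\circ\|_E$ gives $r_j\ge cRe_d/\omega$.

For bounded $d$, the function $\chi_ig_j^\circ$ is supported in $S_0$. By (19), the functions $g_j$, $g_j^\circ$ and $\chi_ig_j^\circ$ agree up to $o(\omega\sqrt{\Gamma(0)})$ in the $E$-norm. By (18), this is $o(\|\nabla^kg_j^\circ\|)$. Now (17) and (18) give $r_j\sim dR$.

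Finally, as $i$ runs over every third knot, the vectors $D^T(\chi_ig_{i+1}^\circ)$ have disjoint supports. This proves Part 4. ∎

#### A.5.4 Proof of Lemma 4

We use at most two knots, so $t/\bar t=1+O(1/n)$ by Lemma 2. Note that $\Delta=o(m)$. By passing to subsequences, it suffices to treat two cases.

**1) $\bar\omega\Delta\to0$.** Put $H=\min(1/\bar\omega,m)$, so that $\Delta=o(H)$. Let $G=(\bar tI+DD^T)^{-1}$. For $v\in\mathbb R^m$,
$$v^TGv=\sup_f\frac{\langle v,f\rangle^2}{\bar t\|f\|^2+\|\nabla^kf\|^2},$$
where $f$ ranges over nonzero functions supported in $[1,m]$. Such an $f$ is a $k$-fold partial sum of $\nabla^kf$. With coordinate vectors $\mathbf e_i$ and $v_i=\mathbf e_{i+1}-\mathbf e_i$, Cauchy–Schwarz gives
$$G_{ii}\le Ki^{2k-1},\qquad v_i^TGv_i\le Ki^{2k-3}.$$
Testing against a smooth bump of width $H/2$ gives $G_{ii}\ge cH^{2k-1}$ at $i=\lfloor H/2\rfloor$. In contrast, $G_{\Delta\Delta}=o(H^{2k-1})$. So some $i\in[\Delta,H/2]$ has $G_{i+1,i+1}-G_{ii}\ge cH^{2k-2}$. For this $i$,
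$$v_i^TG\mathbf e_i=\tfrac12\big(G_{i+1,i+1}-G_{ii}-v_i^TGv_i\big)\ge cH^{2k-2}.$$

Place one positive knot at $i$. Replacing $\bar t$ by $t$ in $G$ changes the last quantity by $o\big(\sqrt{G_{ii}\,v_i^TGv_i}\big)=o(H^{2k-2})$, so it stays positive. After this replacement $\bar u=G\mathbf e_i/G_{ii}$, and hence $\bar u_{i+1}>1$.

**2) $\bar\omega\Delta\ge c$.** By (14), whenever $\omega^3d\to0$,
$$\rho(d)-\rho(d+1)=2\alpha_1\omega e^{-\alpha_1\omega d}\Big\{\cos\Big(\omega d\cos\frac\pi{2k}-\frac{(k-1)\pi}k\Big)+O(e^{-c\omega d})+o(1)\Big\}.$$
Choose an integer $d\in[\Delta,\Delta+K/\bar\omega]$ such that, at $\omega=\bar\omega$, the cosine is at least $3/4$ and the exponential error is at most $1/4$.

Put a positive knot at $i=\lfloor m/2\rfloor$ and a negative knot at $i+d$. Since $\bar\omega d=O(\log p)=o(n)$, we have $\omega d-\bar\omega d\to0$. The expression in braces is thus eventually at least $1/4$ at the actual $\omega$.

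The interpolant on $\mathbb Z$ is
$$u^\circ=\frac{\rho(\cdot-i)-\rho(\cdot-i-d)}{1-\rho(d)},$$
and its denominator lies in $[c,2]$ by (16). Thus
$$u^\circ_{i-1}-1=\frac{\rho(d)-\rho(d+1)-(1-\rho(1))}{1-\rho(d)}\ge c\,\omega e^{-\alpha_1\omega\Delta}-K\omega^2 .$$
Both knots are eventually at least $0.4m$ from the ends. The argument for (20) and (21) gives
$$|\bar u_{i-1}-u^\circ_{i-1}|\le K\omega e^{-\alpha_1\omega m/3}.$$
Finally, $e^{-\alpha_1\omega\Delta}\ge c\Delta^{a-1}\gg\omega$ and $\omega(m/3-\Delta)\to\infty$. The positive term dominates both errors, so $\bar u_{i-1}>1$. ∎
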